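# Which networks of nonlinear agents can keep their period under independent transmission perturbations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Linear, diffusively coupled reference generators can lose their prescribed trajectory when transmissions are perturbed. We ask whether any redesign prevents this. The agents are arbitrary smooth, finite-dimensional, time-invariant systems, and each scalar transmission line has its own small stable linear perturbation. We prove an internal model principle for this setting. A periodic solution can keep its period, and a continuum of equilibria can survive, only if certain integer indices, one per agent, have a positive sum. Consequently, two or more identical anonymous agents on a regular graph cannot keep the period of an exponentially stable limit cycle on which their states agree, whatever their order or the number of lines. We then solve the design problem under a prescribed symmetry group. On a strongly connected digraph, a symmetric network with a symmetric, locally exponentially stable limit cycle of robust period exists if and only if every real-elementary subgroup fixes an agent. Up to six agents therefore need a leader, meaning an agent fixed by the whole group, whereas seven may not. Independence of the perturbations cannot be dropped: on connected undirected graphs, two lines per edge with equal static gains remove the obstruction.

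**Index Terms:** Synchronization, internal model principle, nonlinear systems, uncertain networks.

## I. Introduction

A standard way to synchronize a group of agents is to give each one a reference generator and let the generators agree over the network. This architecture rests on the internal model principle [2] and its cooperative versions [3], [4]. The generators are usually identical, so the reference belongs to the group and no agent acts as its source.

Barkai and Morărescu [1] exposed a weakness of this design. The model of the trajectory is realized through the communication links, so unmodeled link dynamics can move its poles. For linear time-invariant (LTI) agents with Laplacian coupling, they showed that small transmission perturbations can extinguish a prescribed oscillation, and that other perturbations produce new frequencies. They concluded that the generators need structural changes. Delay-induced changes of speed are also known for particular nonlinear couplings [5], [6]. The remedy for unknown delays discussed in [1], following [7], uses a common time variable.

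These results concern given coupling laws. They leave open whether an autonomous generator can be protected by nonlinearities, extra states, echoes or pilot signals. Existing structural theories do not answer this either. Decentralized fixed modes [8], [9] and network-invariant modes [10] concern linear systems. The integer indices that characterize robust adaptation in [11] concern steady states of reaction networks with generic kinetics. The study of period homeostasis in [12] is infinitesimal, and it leaves the role of network structure open.

This paper answers the question for smooth, finite-dimensional, time-invariant agents whose scalar lines are perturbed independently. There are three main results.

1. **An internal model principle** (Theorem III.2). A periodic or constant trajectory is robust only if certain integer indices, each computed from one agent's linearization, have a positive sum. The sum is at most the number of neutral directions of the nominal network.
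2. **Impossibility for identical agents** (Theorem IV.1, Corollary IV.2). Indistinguishable agents can be given equal indices. Thus $\nu$ identical anonymous agents in state agreement on a regular graph need at least $\nu$ neutral directions. A stable limit cycle has one.
3. **An exact design criterion** (Theorem IV.3). On a strongly connected digraph, a robust stable limit cycle with a prescribed symmetry group can be designed exactly when every real-elementary subgroup fixes an agent.

The main new step, Lemma III.1, shows that robustness of the nonlinear network forces a fixed mode of its nominal linearization. It needs no stability or nondegeneracy assumption. The subsequent linear step is a periodic version of the rank test of [9], obtained by matroid methods as in [13]. Deriving divisibility from a supermodular excess is an idea of Friedman [14]. The design uses the Witt–Berman form of Brauer's induction theorem [16].

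Section II defines robustness and the indices, and Section III proves the internal model principle. Section IV treats identical agents and prescribed symmetries. Section V gives examples that delimit the results, and Section VI concludes. Three classical tools are stated in the Appendix.

### A. Notations and preliminaries

The digraph $\mathcal G$ has $\nu\ge2$ nodes and no self-loops. Its Laplacian is $L=D_{\mathcal G}-A_{\mathcal G}$. If $\mathcal G$ is strongly connected, $\ker L$ is spanned by the all-ones vector $\mathbf 1$. An undirected edge counts as two directed ones. Smooth means $C^\infty$.

Fix $T>0$ and put $\omega=2\pi/T$. The Banach spaces of continuous and continuously differentiable $T$-periodic vector functions are $C^0_T$ and $C^1_T$. The mean of a periodic function $e$ is $\langle e\rangle$. The operator $\Pi_N$ keeps the harmonics $\mathrm e^{\mathrm jk\omega t}$ with $|k|\le N$. By Parseval's identity and the Cauchy–Schwarz inequality,

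$$\|I-\Pi_N\|_{C^1_T\to C^0_T}\to0\quad\text{as }N\to\infty.\tag{1}$$

A *stable limit cycle* is a non-constant periodic solution whose Floquet multipliers, apart from a simple one at $1$, lie in the open unit disk.

An angle obeying $\dot\theta=a$ is shorthand for the argument of a planar state with $\dot z=(1-|z|^2)z+\mathrm jaz$, considered near $|z|=1$. The modulus is decoupled and exponentially stable, and we omit it.

## II. Robust trajectories of nonlinear networks

Each edge of $\mathcal G$ carries finitely many scalar *lines*. Let $\mathcal L$ be the set of all lines. The signal $w_\ell$ is sent on line $\ell$ and $v_\ell$ is received. Agent $i$, including its controller, is

$$\dot x_i=f_i\big(x_i,(v_\ell)_{\ell\text{ enters }i}\big),\qquad w_\ell=h_\ell(x_i)\quad(\ell\text{ leaves }i),\tag{2}$$

with $x_i\in\mathbb R^{n_i}$ and smooth $f_i,h_\ell$. The aggregate system is

$$\dot x=f(x,v),\qquad w=h(x),\qquad v=\Delta w,\qquad\Delta=\operatorname{diag}\{\Delta_\ell\}.\tag{3}$$

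Each $\Delta_\ell$ is convolution with a finite real measure on $[0,\infty)$, which includes stable proper rational filters and delays. The nominal network has $\Delta=I$.

The *size* of a perturbation is $\|\Delta-I\|_{C^1_T\to C^0_T}$. Perturbations that are small in $H_\infty$ have small size, and so do short delays.

**Definition II.1 (Robust trajectory).** Let $x^*$ be a $T$-periodic, possibly constant, solution of the nominal network. It is *robust* if, for every neighborhood $\mathcal O$ of $x^*$ in $C^1_T$, every perturbation of sufficiently small size admits uncountably many $T$-periodic solutions of (3) in $\mathcal O$. Otherwise it is *fragile*.

A non-constant solution has uncountably many small time shifts. For an oscillation, robustness therefore just means that a nearby oscillation with the same period survives. Exact agreement of the perturbed outputs is not required, although their deviation from the nominal ones tends to zero with the perturbation. For an equilibrium, fragility means that arbitrarily small perturbations leave no nearby continuum of consensus values.

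*Remark II.1.* With one line per edge, the perturbations have the transmission-only structure of [1]. With several lines, [1] applies the same filter to all lines of an edge, whereas (3) lets them differ. The matched case is treated in Section V-B. ▽

### A. The index of an agent

A *mode* is a pair $\mu=(\ell,k)$ of a line and a harmonic. We write $w_\mu$ for the $k$th Fourier coefficient of $w_\ell$, and put $\mathcal M_N=\mathcal L\times\{-N,\dots,N\}$.

Let $\mathcal K_N$ be the real vector space of complex arrays $(\Gamma_\mu)_{\mu\in\mathcal M_N}$ with $\Gamma_{\ell,-k}=\overline{\Gamma_{\ell,k}}$. Such an array acts on periodic signals by multiplying mode $\mu\in\mathcal M_N$ by $\Gamma_\mu$ and annihilating all other modes. On $T$-periodic signals, $I+\Gamma$ coincides with the admissible perturbation

$$\Delta^\Gamma_\ell(s)=1+\frac1T\int_0^T\sum_{|k|\le N}\Gamma_{\ell,k}\,\mathrm e^{\mathrm jk\omega t}\mathrm e^{-st}\,dt.\tag{4}$$

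Let $A(t)$, $B(t)$, $C(t)$ be $\partial_xf$, $\partial_vf$, $\partial_xh$ along $x^*$. For a bounded operator $K$ on $C^0_T$, define

$$J(K):C^1_T\to C^0_T,\qquad J(K)\xi=\dot\xi-A\xi-BKC\xi.$$

This is a compact perturbation of the isomorphism $\xi\mapsto\dot\xi+\xi$, so it is Fredholm of index zero. The number of *neutral directions* is

$$\kappa=\dim\ker J(I).$$

A stable limit cycle has $\kappa=1$.

Now fix $N$ and cut all the lines. Let $\mathcal B_i$ be the finite-dimensional space of complex $T$-periodic solutions $(\xi_i,a_i)$ of

$$\dot\xi_i=A_i\xi_i+B_ia_i,$$

where the input $a_i=(a_\ell)_{\ell\text{ enters }i}$ is a trigonometric polynomial of degree at most $N$. The corresponding outputs are $b_\ell=C_\ell\xi_i$.

**Definition II.2 (Index).** For $S\subseteq\mathcal M_N$, let $\mathcal B_i(S)$ be the subspace of $\mathcal B_i$ on which $a_\mu=0$ for all incoming modes $\mu\in\mathcal M_N\setminus S$ and $b_\mu=0$ for all outgoing modes $\mu\in\mathcal M_N\setminus S$. Set

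$$\operatorname{ind}_i(S)=\dim\mathcal B_i(S)-\#\{\text{modes of }S\text{ entering }i\},$$

$$\chi(S)=\sum_{i=1}^{\nu}\operatorname{ind}_i(S),\qquad\chi_N=\max_{S\subseteq\mathcal M_N}\chi(S).$$

The rank of a set of linear functionals is submodular. Hence each $\operatorname{ind}_i$, and also $\chi$, is supermodular:

$$\operatorname{ind}_i(S\cup S')+\operatorname{ind}_i(S\cap S')\ge\operatorname{ind}_i(S)+\operatorname{ind}_i(S').\tag{5}$$

*Example II.1.* For $S=\mathcal M_N$, an agent with no inputs and a stable limit cycle has index $1$. A follower with a unique periodic response to every input has index $0$. If $S$ omits outgoing modes of such a follower, keeping them at zero may constrain its inputs, and the index is then negative. ▽

## III. An internal model principle for transmission dynamics

A multiplicative perturbation has no first-order effect on a mode that is zero along $x^*$. Robust designs exploit this by transmitting error signals, and Section V-C shows that the sensitivity of the period can vanish to any finite order. The following lemma handles all orders at once.

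**Lemma III.1.** *Suppose that $J(I+\Gamma^0)$ is invertible for some $\Gamma^0\in\mathcal K_N$, not necessarily small. Then $x^*$ has a neighborhood $\mathcal O$ such that, for almost every sufficiently small $\Gamma\in\mathcal K_N$, the network with $\Delta=\Delta^\Gamma$ has at most countably many $T$-periodic solutions in $\mathcal O$.*

*Proof.* The solutions are the zeros of the smooth map

$$F:C^1_T\times\mathcal K_N\to C^0_T,\qquad F(x,\Gamma)=\dot x-f\big(x,(I+\Gamma)h(x)\big).$$

Write $\hat A,\hat B,\hat C$ for the derivatives of $f$ and $h$ evaluated at $(x,\Gamma)$, and put $w=h(x)$. Then

$$DF(x,\Gamma)(\xi,\Gamma')=\dot\xi-\hat A\xi-\hat B(I+\Gamma)\hat C\xi-\hat B\Gamma'w.\tag{6}$$

Choose an open neighborhood $\mathcal O\times\mathcal N$ of $(x^*,0)$ on which the operator

$$\xi\mapsto\dot\xi-\hat A\xi-\hat B(I+\Gamma+\Gamma^0)\hat C\xi\tag{7}$$

is invertible. This is possible because (7) equals $J(I+\Gamma^0)$ at $(x^*,0)$.

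*Reduction to finite dimension.* Let $\pi$ be a bounded projection of $C^0_T$ onto $\operatorname{Im}J(I)$, which is closed and has finite codimension. After shrinking the neighborhood, $\pi F$ is a submersion whose derivative has a finite-dimensional kernel. Its zero set $\mathcal Z$ is a finite-dimensional, second countable, smooth manifold.

For $S\subseteq\mathcal M_N$, define on $\mathcal Z$ the map

$$\Phi_S=\big((I-\pi)F,\ (w_\mu)_{\mu\in\mathcal M_N\setminus S}\big),$$

which has finitely many real components. At a zero of $\Phi_S$, the kernel of its derivative is

$$\mathcal T=\{(\xi,\Gamma'):DF(\xi,\Gamma')=0,\ (\hat C\xi)_\mu=0\text{ for }\mu\in\mathcal M_N\setminus S\}.$$

*Choice of $\Gamma$.* For each $S$ and each subset of the components of $\Phi_S$, consider the points where these components vanish and have independent differentials. They form a submanifold of $\mathcal Z$, and there are finitely many such submanifolds. By Sard's theorem, almost every $\Gamma\in\mathcal N$ is a regular value of the projection $(x,\Gamma)\mapsto\Gamma$ on all of them. Fix such a $\Gamma$.

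At a zero $(x,\Gamma)$ of $\Phi_S$, choose a maximal set of components with independent differentials. The corresponding submanifold has tangent space $\mathcal T$. Thus $\mathcal T$ projects onto $\mathcal K_N$.

*Dimension count.* Suppose that $F(\cdot,\Gamma)$ has uncountably many zeros in $\mathcal O$. Uncountably many of them share the same support

$$S=\{\mu\in\mathcal M_N:w_\mu\ne0\}.$$

One of these, $x$, is a limit of others. In a chart of $\mathcal Z$, a subsequence of the normalized differences converges to a nonzero vector of $\mathcal T$ with $\Gamma'=0$. Since $\mathcal T$ also projects onto $\mathcal K_N$,

$$\dim\mathcal T>\dim\mathcal K_N.$$

Define $\Gamma[\xi]$ by $\Gamma[\xi]_\mu=\Gamma^0_\mu(\hat C\xi)_\mu/w_\mu$ for $\mu\in S$, and by zero otherwise. It belongs to $\mathcal K_N$ because $w$ and $\hat C\xi$ are real. The linear map $(\xi,\Gamma')\mapsto\Gamma'-\Gamma[\xi]$ from $\mathcal T$ to $\mathcal K_N$ must have a nonzero kernel element. This element has $\xi\ne0$, since $\xi=0$ would force $\Gamma'=0$.

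For this element, $\Gamma'w=\Gamma^0\hat C\xi$. Indeed, the two sides agree on $S$ by construction, and both vanish off $S$. Substituting in (6) shows that $\xi$ lies in the kernel of (7), a contradiction. ∎

**Theorem III.2 (Internal model principle).** *Let $x^*$ be any $T$-periodic solution of the nominal network.*

1. *For all sufficiently large $N$, $\chi_N\le\kappa$.*
2. *If $x^*$ is robust, then $\chi_N\ge1$ for every $N$. More precisely, if $\chi_N\le0$ for some $N$, then the conclusion of Lemma III.1 holds in $\mathcal K_{N'}$ for all sufficiently large $N'$.*

*Proof.* Put $\mathcal B=\bigoplus_i\mathcal B_i$ and $\mathcal B(S)=\bigoplus_i\mathcal B_i(S)$. Each mode defines two functionals on $\mathcal B$, namely $a_\mu$ at its receiver and $b_\mu$ at its sender. We have

$$\chi(S)=\dim\mathcal B(S)-|S|=\dim\mathcal B-\operatorname{rank}\{a_\mu,b_\mu:\mu\in\mathcal M_N\setminus S\}-|S|.\tag{8}$$

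For the first claim, consider

$$\Theta_S:\mathcal B(S)\to\mathbb C^S,\qquad\Theta_S=(a_\mu-b_\mu)_{\mu\in S}.\tag{9}$$

An element of its kernel satisfies $a=\Pi_NC\xi$. Hence $\ker\Theta_S$ embeds in the complexification of $\ker J(\Pi_N)$, and $\chi(S)\le\dim\ker J(\Pi_N)$. By (1), $J(\Pi_N)\to J(I)$ in norm. The nullity of a Fredholm operator is upper semicontinuous, so $\dim\ker J(\Pi_N)\le\kappa$ for large $N$.

For the second claim, suppose that $\chi_N\le0$. By (8) and Lemma A.1, one can select one functional from each pair $\{a_\mu,b_\mu\}$ so that the selection spans the dual of $\mathcal B$. It still spans if each selected $b_\mu$ is replaced by $b_\mu-\epsilon a_\mu$ with small $\epsilon\ne0$. Thus the map

$$(a_\mu-K_\mu b_\mu)_{\mu\in\mathcal M_N}:\mathcal B\to\mathbb C^{\mathcal M_N}\tag{10}$$

is injective for some complex array $K$.

Some maximal minor of (10) is therefore a nonzero polynomial in $K$. It cannot vanish on all of $\mathcal K_N$, because $\mathbb C^{\mathcal M_N}=\mathcal K_N\oplus\mathrm j\mathcal K_N$. Choose $K\in\mathcal K_N$ for which (10) is injective. If $J(K)\xi=0$, then $(\xi,KC\xi)$ lies in the kernel of (10), so $\xi=0$. Hence $J(K)$ is invertible.

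By (1), $J(K+I-\Pi_{N'})$ is invertible for all large $N'\ge N$. Lemma III.1 applies with $\Gamma^0=K-\Pi_{N'}\in\mathcal K_{N'}$, and $x^*$ is fragile. ∎

For a robust stable limit cycle, the theorem gives integers with

$$\operatorname{ind}_1(S)+\dots+\operatorname{ind}_\nu(S)=1.$$

In this sense the network holds one copy of the model of its trajectory, and every agent's share is a whole number.

*Remark III.1 (Rational perturbations suffice).* Suppose that $x^*$ is non-constant and $\chi_N\le0$. Because of time shifts, the perturbations given by the theorem leave no $T$-periodic solution in a fixed small closed ball around $x^*$. Approximate the kernel in (4) in $L^1(0,\infty)$ by polynomials times $\mathrm e^{-t}$. If infinitely many approximants admitted a solution in the ball, the Arzelà–Ascoli theorem and (3) would give a subsequence converging in $C^1_T$ to a solution for $\Delta^\Gamma$. Hence stable rational perturbations of arbitrarily small $H_\infty$ norm also destroy the period. ▽

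## IV. Fragility and robustness without a leader

### A. Identical agents

An *isomorphism* from agent $i$ to agent $j$ consists of a linear bijection of their state spaces and a bijection $\beta$ from the lines at $i$ to the lines at $j$. It must send incoming lines to incoming lines and outgoing lines to outgoing lines. It must also carry the equations (2), the nominal state and the nominal line signals of $i$ to those of $j$. In particular,

$$\operatorname{ind}_j(S)=\operatorname{ind}_i(\beta^{-1}S),\tag{11}$$

where only the modes at the agent in question matter.

The next notion is a two-sided variant of the balanced colorings of [15]. It does not require the graph to have any automorphism.

**Definition IV.1.** A coloring of the lines is *balanced* if, whenever $\ell$ and $\ell'$ have the same color, some color-preserving isomorphism of their senders takes $\ell$ to $\ell'$, and so does some color-preserving isomorphism of their receivers. Agents related by a color-preserving isomorphism belong to the same *class*.

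**Theorem IV.1.** *Given a balanced coloring, let $\nu_0$ be the greatest common divisor of the class sizes. For every $N$, the maximum $\chi_N$ is attained by a set $S$ for which $\operatorname{ind}_i(S)$ is constant on each class. In particular, $\nu_0$ divides $\chi_N$, and $x^*$ is fragile whenever $\kappa<\nu_0$.*

*Proof.* Let $S$ be any maximizer. For $\mu=(\ell,k)$, let $\rho(\mu)$ be the fraction of the lines $\ell'$ with the color of $\ell$ for which $(\ell',k)\in S$. Put $S^t=\{\mu:\rho(\mu)>t\}$.

Fix an agent $i$, with class $[i]$. Consider the finitely many pairs $(j,\beta)$ arising from color-preserving isomorphisms from $i$ to an agent $j$. Composition of isomorphisms shows that each $j\in[i]$ occurs equally often. For a line $\ell$ at $i$, balance and composition show that $\beta\ell$ runs through all the lines of its color, each equally often.

A mode $\mu$ at $i$ therefore belongs to a fraction $\rho(\mu)$ of the sets $\beta^{-1}S$. By (5), (11) and Lemma A.2,

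$$\frac1{|[i]|}\sum_{j\in[i]}\operatorname{ind}_j(S)\le\int_0^1\operatorname{ind}_i(S^t)\,dt.$$

Summing over $i$ gives $\chi_N\le\int_0^1\chi(S^t)\,dt$, so some $S^t$ is also a maximizer. Membership in $S^t$ depends only on color and harmonic. By (11), its indices are constant on classes, and $\nu_0$ divides $\chi_N$.

If $x^*$ is robust, Theorem III.2 gives $1\le\chi_N\le\kappa$ for large $N$. Hence $\nu_0\le\kappa$. ∎

Consider now an undirected regular graph with lines numbered $1,\dots,m$ on each directed edge. Call the network *homogeneous along $x^*$* if every bijection between the neighbor sets of any two agents, equal or not, is induced by an isomorphism that preserves line numbers. This expresses that the agents are identical, anonymous and in state agreement. The basic case is

$$\dot x_i=f_0\big(x_i,(v_{ij})_{j\sim i}\big),\qquad w_{ij}=h_0(x_j),\qquad x_1^*=\dots=x_\nu^*,$$

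with $f_0$ symmetric in the neighbors. The definition also allows a separate state and a separate message for each neighbor, as in echo protocols.

**Corollary IV.2.** *If a network on a regular graph is homogeneous along $x^*$ and $\kappa<\nu$, then $x^*$ is fragile. This applies to*

1. *every stable limit cycle;*
2. *every equilibrium whose Jacobian has nullity less than $\nu$ and no nonzero imaginary eigenvalues.*

*Proof.* Color each line by its number. This coloring is balanced and has a single class, so $\nu_0=\nu$. In the first case $\kappa=1$, and in the second $\kappa$ is the nullity. ∎

The bound is sharp, since $\nu$ uncoupled oscillators are robust and have $\kappa=\nu$. Thus robust identical agents retain at least as many neutral directions as uncoupled oscillators.

### B. Networks with prescribed symmetry

Let $H$ be a group of automorphisms of $\mathcal G$. A network is *$H$-symmetric* if:

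- $H$ permutes the lines compatibly with its action on edges;
- $H$ acts linearly on the aggregate state, with $g\in H$ carrying the state space of agent $i$ onto that of $gi$;
- $f(gx,gv)=gf(x,v)$ and $h(gx)=gh(x)$ for all $g\in H$.

A solution is *$H$-invariant* if $gx^*=x^*$ for all $g\in H$. The perturbations need not be symmetric. A *leader* is an agent fixed by all of $H$.

**Definition IV.2.** A finite group is *real-elementary* if, for some prime $p$, it is a semidirect product $\langle c\rangle\rtimes P$ of a cyclic group of order prime to $p$ and a $p$-group $P$, with $gcg^{-1}\in\{c,c^{-1}\}$ for all $g\in P$.

All cyclic groups and all $p$-groups are real-elementary.

**Theorem IV.3.** *Let $\mathcal G$ be strongly connected, let $H$ be a group of its automorphisms, and let $T>0$. The following are equivalent.*

1. *Some $H$-symmetric network on $\mathcal G$ has a robust, non-constant, $H$-invariant, $T$-periodic solution with $\kappa=1$.*
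2. *Every real-elementary subgroup of $H$ fixes an agent.*
3. *For every smooth $T$-periodic signal $q$, some $H$-symmetric network on $\mathcal G$ has a robust, $H$-invariant, stable limit cycle of period $T$ along which every agent outputs $q(t)$.*

*Proof.* Clearly 3 implies 1.

**1 implies 2.** For large $N$, Theorem III.2 and its proof give $\chi_N=1$ and $\dim\ker J(\Pi_N)\le1$.

Moreover, $H$ acts trivially on this kernel for large $N$. To see this, consider the closed subspace $\{\xi:\sum_gg\xi=0\}$. It meets $\ker J(I)=\mathbb R\dot x^*$ trivially, so the Fredholm operator $J(I)$ is bounded below on it. The same then holds for $J(\Pi_N)$. If $J(\Pi_N)\xi=0$, then $\xi-g\xi$ lies both in the kernel and in this subspace, so it vanishes.

By supermodularity, the maximizers of $\chi$ are closed under intersection. Let $S$ be the smallest one. Being unique, it is invariant under $H$ and under $k\mapsto-k$.

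The map $\Theta_S$ in (9) is equivariant, its kernel has dimension at most one, and $\dim\mathcal B(S)=|S|+1$. It is therefore onto, with the trivial one-dimensional representation as its kernel. Taking traces gives, for every $c\in H$,

$$1=\sum_{i:\,ci=i}\psi_i(c).\tag{12}$$

Here $\psi_i(c)$ is the trace of $c$ on $\mathcal B_i(S)$, minus the number of modes of $S$ that enter $i$ and are fixed by $c$.

Each $\psi_i(c)$ is an algebraic integer. It is real because $\mathcal B_i(S)$ is closed under complex conjugation, so $\psi_i(c^{-1})=\psi_i(c)$.

Let $\langle c\rangle\rtimes P$ be a real-elementary subgroup. The group $P$ permutes the agents fixed by $c$, and for $g\in P$,

$$\psi_{gi}(c)=\psi_i(g^{-1}cg)=\psi_i(c).$$

If $P$ fixed none of these agents, all its orbits on them would have size divisible by $p$. By (12), $1/p$ would be an algebraic integer, which is false.

**2 implies 3.** The construction has four steps.

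*Step 1: Allocation of integrators and errors.* Call a real representation $U$ of $H$ *distributed* if $U=\bigoplus_iU_i$ with $gU_i=U_{gi}$. A representation induced from a subgroup that fixes an agent is distributed. By Lemma A.3, there are distributed representations with $U'\cong W'\oplus\mathbb R$, where $\mathbb R$ is the trivial representation. With $H$ permuting the coordinates of $\mathbb R^\nu$, put

$$U=\mathbb R^\nu\oplus U',\qquad W=\mathbb R^\nu\oplus W',\qquad u^0=(\mathbf 1,0)\in U.$$

The representations $U/\mathbb Ru^0$ and $W$ have the same character. Hence there is an equivariant surjection $M:U\to W$ with kernel $\mathbb Ru^0$, and it has an equivariant right inverse $R$. The equivariant map $\Lambda=L\oplus I$ on $U$ also has kernel $\mathbb Ru^0$. By complete reducibility, $M=Q\Lambda$ for some equivariant $Q$.

*Step 2: Relaying.* Every equivariant map $G$ between distributed representations is the static gain of an $H$-symmetric, stable, strictly proper network $G(s)$ on $\mathcal G$.

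To build it, choose bases of the local spaces. For each entry of $G$, choose a directed path from the agent holding the input coordinate to the agent holding the output coordinate. Put a filter $1/(s+1)$ at each node of the path and a new line on each of its edges. Weight the last filter output by the entry, and add the contributions to each output coordinate. Finally, take one copy of this network moved by each $g\in H$, and average the outputs of the copies.

The result is $H$-symmetric, all its eigenvalues equal $-1$, and its static gain is $|H|^{-1}\sum_ggGg^{-1}=G$. Let $Q(s)$ and $R(s)$ be such networks for $Q$ and $R$.

*Step 3: The generator.* Take a state $u=(\theta,u')$, where the $\theta_i$ are angles and $u'\in U'$. Each agent $j$ sends $\cos\theta_j$ and $\sin\theta_j$ on its outgoing edges. Agent $i$ receives them as $\tilde c_{ij}$ and $\tilde s_{ij}$. Define

$$r_i=\sum_{j\to i}(\tilde c_{ij}\sin\theta_i-\tilde s_{ij}\cos\theta_i),\qquad e=Q(s)(r,u'),\qquad\dot u=\omega u^0-\gamma R(s)e,\tag{13}$$

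with outputs $y_i=q(\theta_i/\omega)$. This is an $H$-symmetric network of the form (2). It has the nominal solution $u=\omega tu^0$ with all filters at rest, on which $y_i=q(t)$.

In the variable $\eta=u-\omega tu^0$, the linearization is

$$\dot\eta=-\gamma R(s)Q(s)\Lambda\eta.$$

At $\gamma=0$, zero is a semisimple eigenvalue of multiplicity $\dim U$, and all other eigenvalues are stable. By first-order perturbation theory [17, Ch. II], the small eigenvalues are $-\gamma\lambda+o(\gamma)$, where $\lambda$ runs through the eigenvalues of $RQ\Lambda=RM$. This matrix is a projection with a one-dimensional kernel. Thus all but one of the small eigenvalues equal $-\gamma+o(\gamma)$. The last is exactly zero, because $\Lambda u^0=0$. For small $\gamma>0$, the nominal solution is a stable limit cycle.

*Step 4: Robustness.* Add a term $\sigma u^0$ to $\dot u$ in (13), with an unknown scalar $\sigma$. The range of $J(I)$ has codimension one, and it does not contain this forcing direction. Otherwise, averaging the linearized equation would give $u^0\in\operatorname{Im}R$, contrary to $Mu^0=0$ and $MR=I$.

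The derivative of the $T$-periodic equation with respect to $(x,\sigma)$ is therefore onto, with a one-dimensional kernel. The equation depends smoothly on the operator $\Delta:C^1_T\to C^0_T$. For every perturbation of small size, the implicit function theorem gives a $T$-periodic solution $(x,\sigma)$, which tends to $(x^*,0)$ as the size tends to zero.

Averaging the equation for $\eta$ along this solution yields

$$\sigma u^0=\gamma R_\Delta(0)\langle e\rangle,$$

where $R_\Delta(0)$ is the static gain of the perturbed relay network. The square matrix $[\,u^0\ \ R\,]$ is invertible, so $[\,u^0\ \ R_\Delta(0)\,]$ is invertible for small perturbations. Hence $\sigma=0$, and $x$ solves the original perturbed network. ∎

*Remark IV.1.* If $\Delta_\ell=1+\varepsilon\delta_\ell(s)$ with fixed stable proper rational $\delta_\ell$, the closed loop is an ordinary differential equation that is smooth in $\varepsilon$. The solution found in Step 4 is then itself a stable limit cycle for small $\varepsilon$. ▽

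**Corollary IV.4.** *The conditions of Theorem IV.3 fail if some element of $H$ moves every agent. For $\nu\le6$, they hold if and only if there is a leader.*

*Proof.* The first claim holds because cyclic groups are real-elementary. A leader always implies condition 2.

Conversely, applying condition 2 to Sylow subgroups shows that the orbit sizes of $H$ have greatest common divisor one. If $\nu\le6$ and there is no leader, the orbit sizes must be $2$ and $3$. Then $H$ is a subgroup of $S_2\times S_3$ whose order is divisible by three. Such a group is itself real-elementary with $p=2$, so it fixes an agent, a contradiction. ∎

### C. Discussion

The internal model principle of [3] concerns an ideal network and requires every agent to contain a model of the trajectory. Theorem III.2 concerns the part of the model that survives uncertain transmission. That part is divided among the agents in whole units, so $\nu$ identical agents cannot each hold a fraction $1/\nu$ of it.

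For independently perturbed lines, this restricts the redesign sought in [1]. A smooth homogeneous generator with a stable limit cycle cannot be repaired by adding states, nonlinearities or messages while keeping these properties. The designer must distinguish some agents or their nominal states, accept further neutral directions, match the gains of some lines, or accept an inexact period. Because indices may be negative, distinguishing agents need not mean appointing a leader.

## V. Examples

### A. Seven agents without a leader

Take the complete bipartite graph on four *clocks* and three *comparators*, and let

$$M=\begin{bmatrix}1&1&-1&-1\\1&-1&1&-1\\1&-1&-1&1\end{bmatrix}.$$

Clock $i$ sends $(\cos\theta_i,\sin\theta_i)$. Comparator $k$ receives a pair with argument $\tilde\theta_{ki}$ and returns $M_{ki}e_k$, which arrives as $v_{ik}$. The dynamics are

$$\dot\theta_i=\omega-\sum_kv_{ik},\qquad\dot e_k=-e_k+\sin\Big(\sum_iM_{ki}\tilde\theta_{ki}\Big).$$

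Permuting the clocks permutes the rows of $M$ up to sign. The network is thus $S_4$-symmetric and has no leader.

Since $MM^\top=4I$, the linearization at $\theta_i=\omega t$, $e=0$ has characteristic polynomial $s(s^2+s+4)^3$. The matrix $[\,\mathbf 1\ \ M^\top]$ is invertible, so the argument of Step 4 proves robustness. The bound of six in Corollary IV.4 is therefore sharp.

For $N\ge1$, let $S$ omit only the constant modes on the return lines. Each clock has index $1$, each comparator has index $-1$, and the sum is $4-3=1$.

### B. Two matched lines

**Proposition V.1.** *On every connected undirected graph there is a network with two lines per directed edge and a synchronous stable limit cycle of period $T$ with the following property. The cycle is robust against perturbations that give the two lines of each directed edge the same static gain. On a regular graph, the network is homogeneous along the cycle.*

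*Proof.* We combine distributed averaging of corrections, familiar from frequency control [18], with a pilot signal. Let

$$\Psi(s)=\frac{(1+s^2/\omega^2)\big(1+s^2/(4\omega^2)\big)}{(1+s)^5}.$$

This filter passes constants and blocks the first two harmonics. Agent $j$ sends $1+\cos\theta_j$ and $e_j$, which are received as $\tilde c_{ij}$ and $\tilde e_{ij}$. Set

$$e_i=\Psi(s)\Big[2\sin\theta_i\sum_{j\sim i}\tilde c_{ij}\Big],\qquad\dot\theta_i=\omega-\gamma\sum_{j\sim i}\big(e_i\,\Psi(s)[\tilde c_{ij}]-\tilde e_{ij}\big).\tag{14}$$

The nominal solution has $\theta_i=\omega t$, $e_i=0$ and $\Psi(s)[\tilde c_{ij}]=1$. With $\vartheta=\theta-\omega t\mathbf 1$, its linearization is

$$\dot\vartheta=-\gamma Le,\qquad e=\Psi(s)\big[\big(2\cos\omega t\,(1+\cos\omega t)D_{\mathcal G}-2\sin^2\!\omega t\,A_{\mathcal G}\big)\vartheta\big],$$

together with stable filters that do not feed back.

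At $\gamma=0$, the multiplier $1$ is semisimple with multiplicity $\nu$, and the other multipliers are stable. For constant $\vartheta$, the periodic response has $\langle e\rangle=L\vartheta$. The multipliers near $1$ are therefore $1-\gamma T\lambda^2+o(\gamma)$, with $\lambda\in\operatorname{spec}L$. One of them equals $1$ by time invariance, so the cycle is stable for small $\gamma>0$.

For the perturbed network, try $\theta_i=\omega t+\vartheta_i$ and $e_i=e_0$, with constant $\vartheta_i$ and a common constant $e_0$. Equality of the static gains makes the sum in the second equation of (14) vanish. If the first line from $j$ to $i$ has frequency response $\alpha_{ij}\mathrm e^{\mathrm j\varphi_{ij}}$ at $\omega$, the first equation becomes

$$\sum_{j\sim i}\alpha_{ij}\sin(\vartheta_i-\vartheta_j-\varphi_{ij})=e_0,\qquad i=1,\dots,\nu.$$

Its nominal Jacobian in $(\vartheta,e_0)$ is $[\,L\ \ {-\mathbf 1}\,]$, which is onto. The implicit function theorem completes the proof. ∎

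The proposition covers independent short delays, which have unit static gain. Together with Corollary IV.2, it also settles the structure $\Delta_{ij}(s)I_m$ used in [1]. Under such perturbations, a connected regular graph supports a homogeneous network with a robust stable limit cycle if and only if $m\ge2$.

### C. Insensitivity of every finite order

On a connected undirected graph, keep the first equation of (14) and write $e^1=e$. For any $n\ge1$, replace the second equation by

$$\dot e^{k+1}=-e^{k+1}+L_k(s)e^k\quad(1\le k<n),\qquad\dot\theta=\omega\mathbf 1-\gamma L_n(s)e^n.$$

Here $L_k(s)=D_{\mathcal G}-A_k(s)$, and $A_k(s)$ contains the transfer functions of the lines that carry $e^k$. The preceding calculation gives multipliers $1-\gamma T\lambda^{n+1}+o(\gamma)$, so the nominal cycle is stable for small $\gamma>0$.

Perturb every line independently as in Remark IV.1. The cycle persists with some frequency $\Omega$, and $\langle e^1\rangle=O(\varepsilon)$. Averaging over its period gives

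$$(\omega-\Omega)\mathbf 1=\gamma L_n(0)\cdots L_1(0)\langle e^1\rangle.$$

Multiply on the left by $\operatorname{adj}L_1(0)\cdots\operatorname{adj}L_n(0)$. By the matrix-tree theorem, each adjugate tends to a positive multiple of $\mathbf 1\mathbf 1^\top$, while each $\det L_k(0)$ is $O(\varepsilon)$. Hence

$$\Omega-\omega=O(\varepsilon^{n+1}).$$

On a regular graph, homogeneous networks can thus cancel the frequency shift to any prescribed order. By Corollary IV.2, none with a stable limit cycle cancels it exactly for all small perturbations.

## VI. Concluding remarks

For smooth finite-dimensional agents with independently perturbed lines, a periodic or constant trajectory is robust only if integer indices of the agents have a positive sum. This rules out every homogeneous generator with a stable limit cycle on a regular graph. Under a prescribed symmetry on a strongly connected digraph, the obstruction is exact: a robust generator with one neutral direction exists precisely when each real-elementary subgroup fixes an agent.

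The constructions are local in the initial state and in the perturbation, and the general one uses knowledge of the graph. The results do not cover quasi-periodic internal states, hybrid agents, or agents with access to a common clock.

## Appendix: Three classical tools

**Lemma A.1** (Rado's theorem, defect form [19, Ch. 7]). *Let $(X_\mu)_{\mu\in\mathcal M}$ be a finite family of finite nonempty subsets of a vector space. The largest rank of a selection containing one vector from each $X_\mu$ is*

$$\min_{S\subseteq\mathcal M}\Big(|S|+\operatorname{rank}\bigcup_{\mu\notin S}X_\mu\Big).$$

**Lemma A.2** (Uncrossing, see [20]). *Let $\phi$ be supermodular on the subsets of a finite set. Let $\rho(\mu)$ be the fraction of the sets $S_1,\dots,S_r$ that contain $\mu$. Then*

$$\frac1r\sum_{j=1}^r\phi(S_j)\le\int_0^1\phi(\{\rho>t\})\,dt.$$

*Proof.* Replace two incomparable sets by their union and intersection. This preserves $\rho$, does not decrease the left side, and strictly increases $\sum_j|S_j|^2$. The process ends with a chain, for which equality holds. ∎

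**Lemma A.3** (Witt–Berman induction over $\mathbb R$ [16, §12.6]). *The character of every real representation of a finite group, in particular the trivial character, is an integer combination of characters induced from real representations of its real-elementary subgroups.*
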